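# How does the graph spectrum shape the linear regions of a GNN? An exact growth law under bias perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

Pham and Garg bounded the number of linear regions of ReLU message passing networks and asked whether the spectrum of the graph affects it. We answer with an exact formula. Fix a symmetric aggregation matrix with eigenvalues $\lambda_i$. Consider networks whose inputs lie in a cube, whose inputs and embeddings have dimension $w$, whose self and neighbor weights have norms at most $a$ and $b$, and whose node-wise ReLU networks are 1-Lipschitz and of bounded size. Perturb one shared bias vector per layer by an arbitrarily small random amount. For even $w$, the largest exponential rate at which the expected number of regions can grow with depth is

$$w\,\max_{z\in\mathbb C,\ |z|=1}\ \sum_i\log^+|a+bz\lambda_i| .$$

For odd $w$ the rate also depends only on the spectrum. Conversely, the rates for Laplacian aggregation determine the nonzero Laplacian eigenvalues. The same rate governs the number of connected decision regions.

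For coordinate-wise max aggregation, the leading term as $b\to\infty$ is given instead by a tropical rank of the graph. At unit weight norms, sum aggregation exceeds the rate of max aggregation by a factor $\Omega(\sqrt\Delta)$ on large non-bipartite $\Delta$-regular Ramanujan graphs.

## 1 Introduction

On a fixed graph, a message passing neural network (MPNN) with ReLU activations computes a continuous piecewise linear map (CPLM) of the node features. The number of its linear regions, called its *geometric complexity*, is a standard measure of expressivity. Pham and Garg [1] bounded this number by tropical methods. The graph enters their bounds only through its order and its degrees, and they left open whether spectral quantities play any role.

The question needs a scale. ReLU is homogeneous, so a network can be made as contractive as we like without losing a region. The size of an eigenvalue is therefore invisible to a worst-case count. However, the rescaled network needs biases tuned to exponential precision. In the spirit of smoothed analysis [2], we let an adversary choose the whole network within given norm bounds, and then perturb its biases slightly. The perturbation is shared by all nodes, so the result is still an ordinary MPNN.

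For symmetric linear aggregation, with inputs and embeddings of equal dimension, we find the best growth rate exactly, on every graph. Each eigenvalue contributes the logarithm of the volume expansion it causes, and contracting eigenvalues contribute nothing. The eigenvectors do not matter, although the nonlinearity acts in the node basis and mixes all frequencies at every layer.

The perturbation is needed only to show that no network does better. For the lower bound we build one periodic network, for each choice of weights, whose region count tracks the spectrum of every bounded-degree graph, with or without perturbation.

| Contributions (for the model of Section 2) | |
|---|---|
| **The role of the spectrum** | |
| Exact growth rate for linear aggregation | Theorem 1 |
| The rates determine the Laplacian spectrum | Corollary 1 |
| **Bounds at finite depth** | |
| One network tracks the spectra of all bounded-degree graphs | Theorem 2 |
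| Upper bound for arbitrary weights and perturbed biases | Theorem 3 |
| Bounded, polynomial and exponential regimes | Corollary 2 |
| **Max aggregation** | |
| Bounds in terms of tropical rank | Theorem 4 |
| Separations between max and sum in both directions | Corollary 3 |
| **Decision boundary** | |
| Exact growth rate of the number of decision regions | Theorem 5 |

Figure 1: **Summary of results.** Proofs are in the Technical Appendix.

### 1.1 Related work

**Worst-case region counts.** Folding constructions go back to [3, 4], and the tropical view of ReLU networks to [5]. For graph networks, [6] treats one layer with invertible aggregation, [7] bounds graph convolutional networks (GCNs) through the rank of the aggregation matrix, and [1] treats general MPNNs. These bounds do not involve the magnitudes of the eigenvalues.

**Random parameters.** Hanin and Rolnick [8] bound the expected number of regions by integrating over random biases, an idea we also use. Their theorem excludes tied weights, and its constant depends on gradient norms rather than on all singular values. Özkan and Hirsch study region growth for perturbed tent maps [9] and Kac–Rice formulas for Gaussian networks [10]. The latter paper notes that parameter sharing is an obstacle to its argument.

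**Oversmoothing.** Oono and Suzuki [11] showed that GCN embeddings collapse when the weight norm times the second largest absolute eigenvalue is below one. The same threshold appears in Section 4.2.

**Dynamics and convexity.** Sums of the form $\sum\log^+|\lambda_i|$ are classical as entropies of toral endomorphisms. Buzzi [12] and Kruglikov and Rypdal [13] bound the entropy of a piecewise affine map by a volume growth term plus a multiplicity term. The second term can be positive even for contractions [13]. Theorem 3 has no such term, while Corollary 3(iii) uses their mechanism. Paouris and Pivovarov [14] proved that linear contractions decrease intrinsic volumes. Our Lemma 2(c) refines this, using the convexity principle of Rogers and Shephard [15]. Lemma 1 is an averaged form of the lattice point theorem of Minkowski and van der Corput, and Theorem 5 uses a horseshoe in the sense of Smale.

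**Max aggregation.** Regions of max pooling are identified with vertices of sums of simplices in [16]. The graph parameter we need is the Grundy domination number [17], which was related to matrix rank in [18].

## 2 Preliminaries

### 2.1 Message passing neural networks

Let $G$ be an undirected graph with $n$ nodes, adjacency matrix $A$ and closed neighborhoods $\mathrm{Ne}[v]$. Inputs and embeddings have dimension $w$. We put $N=nw$ and take inputs in $\Omega=[-1,1]^N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\log^+x=\max(0,\log x)$. Layer $t$ computes

$$h_v^{(t)}=\phi^{(t)}\big(W^{(t)}_{\rm self}h_v^{(t-1)}+W^{(t)}_{\rm neigh}m_v^{(t)}+\xi^{(t)}\big).$$

We consider two kinds of messages.

- **Linear aggregation:** $m_v^{(t)}=\sum_uP_{vu}h_u^{(t-1)}$ for a real symmetric matrix $P$. Examples are $A$, the Laplacian, the normalized adjacency matrix of GCN [19], and the matrix $(1+\epsilon)I+A$ of GIN [20].
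- **Max aggregation:** $m_v^{(t)}=\max_{u\in\mathrm{Ne}[v]}h_u^{(t-1)}$, taken coordinate-wise.

Each $\phi^{(t)}:\mathbb R^w\to\mathbb R^w$ is a 1-Lipschitz ReLU feedforward network (FNN) with its own biases. The Lipschitz condition is a normalization, since any Lipschitz constant can be moved into $W^{(t)}=(W^{(t)}_{\rm self},W^{(t)}_{\rm neigh})$.

A *network* is an infinite sequence of layers together with a number $q$ such that each $\phi^{(t)}$ is affine on the cells of some arrangement of at most $q$ hyperplanes. Such a $q$ exists whenever the FNNs have boundedly many neurons. The first $T$ layers define a CPLM $\chi_T:\Omega\to\mathbb R^N$.

The vectors $\xi^{(t)}$ form the *perturbation*, which is drawn after the network is fixed. At level $\eta\in[0,1]$, their coordinates are independent, and each is a difference of two independent uniform variables on $[-\eta/2,\eta/2]$. By default $\xi^{(t)}$ is *shared* by all nodes. In the *node-wise* variant, every node receives an independent copy.

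### 2.2 Linear regions and growth rates

Let $\mathcal N(\chi)$ be the number of maximal connected open subsets of $\Omega$ on which $\chi$ is affine. Let $\mathcal N_{\rm aff}(\chi)$ be the number of distinct affine maps that occur on them. Let $\mathcal N_c(\chi)$ be the least number of convex polytopes that cover $\Omega$ with $\chi$ affine on each. Then

$$\mathcal N_{\rm aff}\le\mathcal N\le\mathcal N_c .$$

We prove lower bounds for $\mathcal N_{\rm aff}$ and upper bounds for $\mathcal N_c$, so the choice of definition does not matter.

**Definition 1.** The *growth rate* $R_P(a,b)$ is the supremum of

$$\limsup_{T\to\infty}\frac1T\log\mathbb E\,\mathcal N(\chi_T)$$

over $\eta\in(0,1]$ and over all networks with aggregation matrix $P$ such that $\|W^{(t)}_{\rm self}\|\le a$ and $\|W^{(t)}_{\rm neigh}\|\le b$ for all $t$. The rate $R_{\max}(a,b)$ is defined in the same way for max aggregation.

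**Remark 1.** At $\eta=0$ the sizes of $a$ and $b$ would be irrelevant. Replacing $W^{(t)}$ by $\varepsilon W^{(t)}$ and $\phi^{(t)}(y)$ by $\varepsilon^t\phi^{(t)}(y/\varepsilon^t)$ only multiplies $\chi_T$ by $\varepsilon^T$.

### 2.3 Tropical rank

Call a sequence of nodes $u_1,\dots,u_j$ *legal* if all the sets

$$D_i=\mathrm{Ne}[u_i]\setminus(\mathrm{Ne}[u_1]\cup\dots\cup\mathrm{Ne}[u_{i-1}])$$

are nonempty. Let $r=r(G)$ be the greatest length of a legal sequence [17].

Equivalently, $r$ is the largest order of a square submatrix of $I+A$ that can be permuted to be triangular with unit diagonal. In particular $r\le\operatorname{rank}(I+A)$. These submatrices are exactly those with a unique perfect matching, so $r$ is the tropical rank [21] of the max-plus matrix that defines max aggregation.

## 3 The spectral law

Let $P$ have eigenvalues $\lambda_1,\dots,\lambda_n$. For $W=(W_{\rm self},W_{\rm neigh})$, define

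$$H_P(W)=\sum_{i=1}^n\sum_{j=1}^w\log^+\sigma_j(W_{\rm self}+\lambda_iW_{\rm neigh}).$$

On stacked embeddings, $W$ acts by the matrix $M=I\otimes W_{\rm self}+P\otimes W_{\rm neigh}$. Diagonalizing $P$ shows that $H_P(W)=\sum_{i=1}^N\log^+\sigma_i(M)$.

**Theorem 1 (Spectral law).** *For every symmetric $P$, every $w\ge1$ and all $a,b\ge0$,*

$$R_P(a,b)=\max\{H_P(W):\|W_{\rm self}\|\le a,\ \|W_{\rm neigh}\|\le b\}.$$

*If $w$ is even, or $a=0$, or $P$ is positive semidefinite, then*

$$R_P(a,b)=w\max_{z\in\mathbb C,\ |z|=1}\ \sum_{i=1}^n\log^+|a+bz\lambda_i| .$$

Thus $R_P(0,b)=w\sum_i\max(0,\log b+\log|\lambda_i|)$. This is a tropical polynomial in $\log b$ whose finite roots are the numbers $-\log|\lambda_i|$ with $\lambda_i\neq0$.

**Corollary 1.** *Let $P$ be the Laplacian. Two graphs on $n$ nodes have the same rates $R_P(a,b)$ for all $a,b$ if and only if they have the same Laplacian spectrum. If $G$ is connected with $s(G)$ spanning trees, then $R_P(0,b)=w\log\big(b^{n-1}n\,s(G)\big)$ for all sufficiently large $b$.*

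For another example, take $P=I+A$, $a=0$ and $b=1$. The 6-cycle has rate $w\log12$, and two disjoint triangles have rate $w\log9$. These graphs have the same degrees and are not distinguished by the Weisfeiler–Leman test.

## 4 Geometric complexity at finite depth

### 4.1 Lower bound

Write $W^\top=(W_{\rm self}^\top,W_{\rm neigh}^\top)$.

**Theorem 2 (One network for all graphs).** *Fix $W$, an integer $K\ge1$, and a countable family $\mathcal P$ of symmetric matrices, of any orders, whose absolute row sums are at most $\Delta$. There is a network of period $2K$, with weights alternating between $W$ and $W^\top$, such that*

$$T\Big(H_P(W)-\frac{2N}K\Big)\le\log\mathbb E\,\mathcal N_{\rm aff}(\chi_T)\le\log\mathbb E\,\mathcal N_c(\chi_T)\le T\Big(H_P(W)+\frac NK\Big).$$

*This holds for every $P\in\mathcal P$, every multiple $T$ of $2K$, and every $\eta\in[0,1]$, with shared or node-wise perturbation.*

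We may take $\mathcal P$ to be the adjacency matrices or the Laplacians of all graphs of bounded degree. The case $\eta=0$ then answers the question of [1] for a plain, unperturbed MPNN.

The difficulty is that folding in the node basis destroys the alignment with the eigenvectors. We therefore fold rarely, and count only the branches on which the fold is a translation. These branches correspond to lattice points in a convex body whose volume we can bound through the spectrum.

### 4.2 Upper bound

**Theorem 3 (Arbitrary weights).** *For every network with linear aggregation, every $\eta>0$ and every $T$,*

$$\mathbb E\,\mathcal N_c(\chi_T)\le e^n(1+2\kappa T)^N\exp\Big(\sum_{t=1}^TH_P(W^{(t)})\Big).$$

*Here $\kappa=nq(q+1)^N\sqrt w/\eta$ for shared perturbation, and $\kappa=q(q+1)^w\sqrt w/\eta$ for node-wise perturbation.*

With shared biases, the breakpoints at different nodes are dependent, and many of them can meet at one point. We handle this by tracking all intrinsic volumes of the images of the regions. Monotonicity of intrinsic volumes lets us treat one hyperplane at a time, so no independence between nodes is needed.

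**Corollary 2.** *Suppose $\eta>0$, and that $W^{(t)}_{\rm self}=0$ and $\|W^{(t)}_{\rm neigh}\|\le b$ for all $t$. Let $\mu=w\cdot\#\{i:b|\lambda_i|=1\}$. Then*

$$\mathbb E\,\mathcal N_c(\chi_T)\le C\,T^{\mu}e^{TR_P(0,b)},$$

*where $C$ depends only on $P,w,b,q$ and $\eta$.*

Consider the GCN matrix of a connected graph. It has a simple eigenvalue 1, and its other eigenvalues have largest modulus $\lambda<1$. There are four regimes.

- If $b<1$, the expected number of regions is bounded in $T$.
- If $b=1$, it is $O(T^w)$, although the input has dimension $nw$.
- If $b>1$ and $b\lambda\le1$, the growth rate is $w\log b$, the rate of a graph with one node.
- If $b\lambda>1$, the rate is strictly larger.

So the graph starts to contribute to the rate exactly at the oversmoothing threshold of [11].

### 4.3 Coordinate-wise max vs. sum

**Theorem 4 (Max aggregation).** *For every graph, with $r=r(G)$,*

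$$\max\{N\log^+a,\ wr\log^+b\}\le R_{\max}(a,b)\le N\log^+a+wr\Big(\log(1+b)+3\log\frac{en}r\Big).$$

The term $N\log^+a$ is what a network achieves without exchanging any messages. We compare max with the sum over the same neighborhoods, which is $P=I+A$.

**Corollary 3.**

1. *(i) For fixed $a$ and $b\to\infty$, we have $R_{\max}(a,b)/\log b\to wr$ and $R_{I+A}(a,b)/\log b\to w\operatorname{rank}(I+A)\ge wr$.*
2. *(ii) Let $G$ be $\Delta$-regular with $n\ge2\Delta$, and let all its adjacency eigenvalues but one have modulus at most $2\sqrt\Delta$. For $a\le1$ and large $\Delta$,*
$$R_{\max}(a,1)=O\Big(\frac{N\log\Delta}{\sqrt\Delta}\Big),\qquad R_{I+A}(a,1)\ge\frac N{16}\log\Big(\frac{\sqrt\Delta}2-1\Big).$$
3. *(iii) On the path with three nodes and for $w\ge3$, we have $R_{\max}(a,b)\ge\log2$ for every $b>0$. In contrast, $R_{I+A}(a,b)=0$ whenever $a+3b\le1$.*

**Remark 2.** Proposition 5 of [1] compares the two operators in isolation, where sum has one region and max has many. For whole networks, neither operator dominates. Max can win at small weights, because shared biases cannot break ties between nodes. Sum wins on expanders, because there only a few nodes are ever selected by a max at one time.

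## 5 Decision boundary

Let $f:\mathbb R^N\to\mathbb R^p$ be a CPLM of scores, with $p=1$ for graph classification and $p=n$ for node classification. As in [1], the decision boundary is the set of inputs where some coordinate of $f\circ\chi_T$ vanishes. The *decision regions* are the connected components of its complement in $\Omega$.

**Theorem 5.** *Consider linear aggregation with norm bounds $a,b$.*

1. *(i) The number of decision regions is at most $C_f\,\mathcal N_c(\chi_T)$, where $C_f$ depends only on $f$.*
2. *(ii) Take either the graph score $1-\sum_v\|h_v\|_1$ or the node scores $1/n-\|h_v\|_1$. For every $\varepsilon>0$ there are a periodic network within the norm bounds and an $\eta_0>0$ with the following property. For every perturbation with coordinates in $[-\eta_0,\eta_0]$ and every multiple $T$ of the period, both the number of decision regions and $\mathcal N_{\rm aff}(\chi_T)$ are at least $e^{T(R_P(a,b)-\varepsilon)}$.*

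Hence $R_P(a,b)$ is also the best growth rate of the number of decision regions. Moreover, $R_P(a,b)$ is unchanged if the expectation in Definition 1 is replaced by the minimum over all perturbations of size at most $\eta$.

## Conclusion and Limitations

For MPNNs with symmetric linear aggregation and bounded weights, the best rate of geometric complexity that survives a small bias perturbation is a function of the spectrum alone, and we have computed it. For max aggregation, the tropical rank gives the leading term at large weights.

These results concern the best network in a class, not a typical trained one. The upper bounds cover plain GCNs, but the lower bounds need an FNN in the update, as in GIN. We assume that inputs and embeddings have equal dimension, and we do not treat messages that depend on the receiver.

With shared perturbation, the prefactor in Theorem 3 is $e^{O(N^2)}T^N$ for fixed $w$, $q$ and $\eta$. That bound is therefore informative only when the depth is large compared with the graph. Its node-wise version and Theorem 2 have per-node errors that do not depend on $n$. The exact value of $R_{\max}(a,b)$ remains open.

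# Technical Appendix

## A Lower bound on geometric complexity

**Lemma 1.** *Let $Z\subset\mathbb R^d$ be nonempty, bounded, open, convex and symmetric about $0$. Let $\zeta=\zeta'-\zeta''$, where $\zeta'$ and $\zeta''$ are independent and identically distributed (possibly zero). Then*

$$\mathbb E\,\#\{k\in\mathbb Z^d:4k-\zeta\in Z\}\ge\operatorname{vol}(Z)/8^d.$$

*Proof.* Put $Y=Z/2$ and $u(y)=\sum_{k}\Pr(y+4k\in Y+\zeta')$. Integrating over $[0,4)^d$ gives $\int u=\operatorname{vol}Y$ and

$$\int u^2=\mathbb E\sum_k\operatorname{vol}\big((Y+\zeta')\cap(Y+\zeta''+4k)\big).$$

Each summand is at most $\operatorname{vol}Y$, and it vanishes unless $4k-\zeta\in Y-Y=Z$. By Cauchy–Schwarz, $\int u^2\ge(\operatorname{vol}Y)^2/4^d$. So the expected count is at least $\operatorname{vol}(Y)/4^d$. ∎

### Proof of Theorem 2

**The network.** Let $\psi$ be the 4-periodic triangle wave with slopes $\pm1$ and $\psi(y)=y$ on $[-1,1]$. Then $|\psi|\le1$, and $\psi(y)=y-4k$ whenever $k\in\mathbb Z$ and $|y-4k|\le1$. Choose $\tau\in(1/2,1)$ transcendental over the countable field generated by the entries of $W$ and of all $P\in\mathcal P$.

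A *block* consists of $2K$ layers whose weights alternate between $W$ and $W^\top$. Its first FNN is $\tau\cdot\mathrm{id}$, its last FNN is $\psi$ applied coordinate-wise, and the others are the identity. Since $P$ is symmetric, $W^\top$ acts by $M^\top$. The stacked embeddings $x_j\in\Omega$ after $j$ blocks therefore satisfy

$$x_{j+1}=\psi(Bx_j+\zeta_j),\qquad B=\tau B_0,\qquad B_0=(M^\top M)^K,\tag{1}$$

where $\zeta_j$ is a linear function of the perturbation.

The coordinates of $Bx_j+\zeta_j$ are bounded in terms of $W$, $\Delta$ and $K$ alone. We may thus make $\psi$ constant outside a bounded interval without changing (1). It is then a finite ReLU network that does not depend on $P$ or $\eta$.

Let $\beta_1,\dots,\beta_N\ge0$ be the eigenvalues of $B$, and put $\Theta=\prod_i\max(1,\beta_i)$. Then

$$2^{-N}e^{2KH_P(W)}\le\Theta\le e^{2KH_P(W)}.$$

With $T=2KJ$, it suffices to prove

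$$\mathbb E\,\mathcal N_{\rm aff}(\chi_T)\ge(4^{-N}\Theta)^J\qquad\text{and}\qquad\mathcal N_c(\chi_T)\le(7^N\Theta)^J.$$

**Counting itineraries.** Call $\mathbf k=(k_0,\dots,k_{J-1})\in\mathbb Z^{NJ}$ *realized* if there are $x_0,\dots,x_J\in(-1,1)^N$ with

$$x_{j+1}=Bx_j+\zeta_j-4k_j\qquad(0\le j<J).\tag{2}$$

Such a sequence is a trajectory of (1). Define $L:\mathbb R^{N(J+1)}\to\mathbb R^{NJ}$ by $(Lx)_j=Bx_j-x_{j+1}$, and let $Z$ be the image under $L$ of the open cube. Then $\mathbf k$ is realized exactly when $4\mathbf k-\zeta\in Z$, where $\zeta=(\zeta_j)_j$.

The volume of the zonotope $Z$ is $2^{NJ}$ times the sum of the absolute values of the maximal minors of $L$. By Cauchy–Binet, this is at least $2^{NJ}\sqrt{\det LL^\top}$.

An orthonormal eigenbasis of $B$ splits $L$ into $N$ bidiagonal matrices of size $J\times(J+1)$. The $i$-th has maximal minors $\pm1,\pm\beta_i,\dots,\pm\beta_i^J$. Hence

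$$\det LL^\top=\prod_i(1+\beta_i^2+\dots+\beta_i^{2J})\ge\Theta^{2J}.$$

The vector $\zeta$ is linear in the perturbation, so it has the form required by Lemma 1. The expected number of realized itineraries is therefore at least $(4^{-N}\Theta)^J$.

**Different itineraries give different affine maps.** On an open set of inputs realizing $\mathbf k$,

$$\chi_T(x)=B^Jx+\sum_{j<J}B^{J-1-j}(\zeta_j-4k_j).$$

Suppose that $\mathbf k$ and $\mathbf k'$ are realized by $(x_j)$ and $(x_j')$ and give the same map. Put $d_j=k_j-k'_j$. Then $\sum_j\tau^{J-1-j}B_0^{J-1-j}d_j=0$. Since $\tau$ is transcendental, every term vanishes. Since $B_0$ is symmetric, it follows that $Bd_j=0$ for all $j$.

Subtract the two instances of (2) and take the inner product with $d_j$. This gives

$$4|d_j|^2=\langle d_j,x'_{j+1}-x_{j+1}\rangle\le2\|d_j\|_1\le2|d_j|^2,$$

where the last step holds because $d_j$ is an integer vector. So $d_j=0$ for all $j$, which proves the lower bound.

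**The upper bound for this network.** The map $\psi$ is affine on each cube of a grid of side 2. The cubes that meet $B\Omega+\zeta_j$ lie in a translate of $B\Omega+2\Omega$.

Let $B_+$ be $B$ with each $\beta_i$ replaced by $\max(1,\beta_i)$. Let $U$ be the ball of radius $\sqrt N$, which contains $\Omega$ and has volume at most $(2\pi e)^{N/2}$. Then $B\Omega+2\Omega\subseteq3B_+U$. So the number of these cubes is at most

$$(3/2)^N(2\pi e)^{N/2}\Theta\le7^N\Theta.$$

Fixing one cube for each block defines a polytope of inputs on which $\chi_T$ is affine, and these polytopes cover $\Omega$. ∎

## B Upper bound on geometric complexity

Let $c_j$ be the expected length of a standard Gaussian vector in $\mathbb R^j$. For a compact convex set $C\subset\mathbb R^N$ and $k\ge1$, put

$$V_k(C)=\frac{\mathbb E\operatorname{vol}_k(\Gamma C)}{c_1\cdots c_k},$$

where $\Gamma$ is a standard Gaussian $k\times N$ matrix. Put $V_0(C)=1$ for nonempty $C$, and $V_k(\emptyset)=0$ for all $k$. This is Tsirelson's Gaussian formula for the intrinsic volumes, and we use only the formula.

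The function $V_k$ is monotone, invariant under isometries and homogeneous of degree $k$. Also $V_{N+1}=0$. The denominator is the expected absolute determinant of a $k\times k$ Gaussian matrix, so the zonotope volume formula gives $V_k(\Omega)=2^k\binom Nk$.

**Lemma 2.** *Let $C$ be compact and convex, and let $0\le k\le N$.*

- *(a) If a hyperplane $\Pi$ cuts $C$ into nonempty closed halves $C^+$ and $C^-$, then $V_k(C^+)+V_k(C^-)=V_k(C)+V_k(C\cap\Pi)$.*
- *(b) For a unit vector $\nu$ and $\Pi_s=\{x:\langle\nu,x\rangle=s\}$, we have $\int V_k(C\cap\Pi_s)\,ds\le V_{k+1}(C)$.*
- *(c) For every $N\times N$ matrix $M$, we have $V_k(MC)\le\sigma_1(M)\cdots\sigma_k(M)\,V_k(C)$.*

*Proof.* (a) The case $k=0$ is clear. If a point of $C^+$ and a point of $C^-$ have the same image under $\Gamma$, then so does a point where the segment between them meets $\Pi$. Thus $\Gamma C^+\cap\Gamma C^-=\Gamma(C\cap\Pi)$, and inclusion–exclusion applies.

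For (b) and (c), fix $k\ge1$ and a unit vector $\nu$. The vector $\gamma=\Gamma\nu$ is independent of the restriction of $\Gamma$ to $\nu^\perp$. Apply an orthogonal map of $\mathbb R^k$ that sends $\gamma$ to $|\gamma|e_1$. The rows of $\Gamma$ become

$$|\gamma|\nu+g_1,\quad g_2,\quad\dots,\quad g_k,$$

where the $g_i$ are standard Gaussian vectors in $\nu^\perp$, independent of each other and of $\gamma$. Let $\Gamma'$ have rows $g_2,\dots,g_k$, and put

$$p(g)=\operatorname{vol}_k\{(\langle g,x\rangle,\Gamma'x):x\in C\}.$$

By Fubini, $p(g)$ is the integral over $y$ of the length of the interval $\{\langle g,x\rangle:x\in C,\ \Gamma'x=y\}$. Each such length is a seminorm in $g$, so $p$ is a seminorm.

Define $F(s,u)=\mathbb E\,p(s|\gamma|\nu+ug_1)$. This function is convex and positively homogeneous. It is even in each variable, because $g_1$ is symmetric and $p$ is even. It is therefore nondecreasing in each of $s,u\ge0$. If $C_s$ denotes $C$ stretched by the factor $s$ along $\nu$, then $F(s,1)=c_1\cdots c_kV_k(C_s)$.

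(b) Slicing along the first coordinate gives

$$F(1,1)\ge F(1,0)=c_k\int\mathbb E\operatorname{vol}_{k-1}\big(\Gamma'(C\cap\Pi_s)\big)\,ds.$$

On $\Pi_s$, the map $\Gamma'$ differs from a standard Gaussian map only by a translation. So the right side equals $c_1\cdots c_k\int V_{k-1}(C\cap\Pi_s)\,ds$. This is (b) with $k-1$ in place of $k$.

(c) For $0\le s\le1$ we have $F(s,1)\le F(1,1)$. For $s\ge1$ we have $F(s,1)\le F(s,s)=sF(1,1)$. So a stretch by $s$ multiplies $V_k$ by at most $\max(1,s)$.

The claim is trivial if $k=0$ or $\sigma_k=0$. Otherwise, up to isometries, $M$ is the scalar $\sigma_k$ times a product of stretches by the factors $\sigma_i/\sigma_k$. It therefore multiplies $V_k$ by at most $\sigma_k^k\prod_{i<k}(\sigma_i/\sigma_k)=\sigma_1\cdots\sigma_k$. ∎

### Proof of Theorem 3

We maintain a cover of $\Omega$ by nonempty polytopes on which the computation so far is affine. Call their current images *pieces*, counted with multiplicity. Let $a_k$ be the expected sum of $V_k$ over all pieces. Then $a_0$ is the expected size of the cover, and initially $a_k=2^k\binom Nk$. Layer $t$ is processed in three steps.

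**Step 1: apply the linear map.** Let $M_t$ be the matrix of $W^{(t)}$. By Lemma 2(c), applying $M_t$ multiplies $a_k$ by at most

$$\sigma_1(M_t)\cdots\sigma_k(M_t)\le e^{H_P(W^{(t)})}.$$

**Step 2: cut.** Each hyperplane $\{\langle\nu,\cdot\rangle=c\}$ of $\phi^{(t)}$, with $|\nu|=1$, and each node $v$ give a hyperplane

$$\Pi=\{y\in\mathbb R^N:\langle\nu,y_v\rangle=c-\langle\nu,\xi^{(t)}\rangle\}.$$

Its normal is deterministic, and its offset is independent of the current pieces. The offset has density at most $\sqrt w/\eta$, because some coordinate of $\nu$ has modulus at least $1/\sqrt w$. By Lemma 2(b), for each fixed piece $C$,

$$\mathbb E\,V_k(C\cap\Pi)\le\frac{\sqrt w}\eta V_{k+1}(C).\tag{3}$$

Process the at most $nq$ hyperplanes one at a time. Split a piece, together with its polytope, whenever it has points strictly on both sides.

The parts of $C$ have the same dimension as $C$, and they lie in distinct regions of the arrangement induced on its affine hull. The hyperplanes of one node are pulled back from $\mathbb R^w$, so they create at most $(q+1)^w$ regions. Hence $C$ never has more than $(q+1)^N$ parts.

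By Lemma 2(a) and monotonicity, cutting by $\Pi$ raises the sum of $V_k$ over the parts of $C$ by at most $(q+1)^NV_k(C\cap\Pi)$. Summing (3) over hyperplanes and pieces shows that this step replaces $a_k$ by at most

$$a_k+\kappa a_{k+1}.\tag{4}$$

With node-wise perturbation, we treat the nodes one after another, each with fresh randomness. This applies (4) $n$ times, with $\kappa=q(q+1)^w\sqrt w/\eta$.

**Step 3: add the perturbation and apply $\phi^{(t)}$.** Each piece now lies weakly on one side of every hyperplane, and so in the closure of a full-dimensional cell. On that cell, this step is an affine contraction of $\mathbb R^N$. By Lemma 2(c), no $a_k$ increases.

After $T$ layers we have used (4) $T'$ times, where $T'=T$ or $T'=nT$. Therefore

$$a_0\le e^{\sum_tH_P(W^{(t)})}\sum_{k=0}^N\binom{T'}k(2\kappa)^k\binom Nk.$$

Finally, $\binom{T'}k\le T^kn^k/k!\le e^nT^k$. ∎

## C Consequences of Theorems 2 and 3

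**Proof of Theorem 1.** Theorem 3 gives $R_P(a,b)\le\max H_P(W)$. For the reverse inequality, apply Theorem 2 to a maximizer $W$ with $\mathcal P=\{P\}$, and let $K\to\infty$. The pair $W^\top$ obeys the same norm bounds as $W$.

For the closed form, extend $H_P$ to complex matrices and write it with exterior powers:

$$H_P(W)=\sum_i\max_{0\le k\le w}\log\|\wedge^k(W_{\rm self}+\lambda_iW_{\rm neigh})\|.$$

The logarithm of the norm of a holomorphic matrix function is subharmonic. So $H_P$ is continuous and subharmonic along holomorphic families.

Take singular value decompositions of $W_{\rm self}$ and $W_{\rm neigh}$, and let the diagonal entries range over complex discs of radii $a$ and $b$. Apply the maximum principle to one entry at a time. This gives $H_P(W)\le H_P(aU,bU')$ for some unitary matrices $U,U'$.

If $z_1,\dots,z_w$ are the eigenvalues of $U^*U'$, then $aU+b\lambda_iU'$ has singular values $|a+bz_j\lambda_i|$. Hence, for every $w$,

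$$H_P(W)\le w\max_{|z|=1}\sum_i\log^+|a+bz\lambda_i|.\tag{5}$$

For even $w$, equality is attained by $W_{\rm self}=aI$ and $W_{\rm neigh}$ equal to $b$ times a direct sum of plane rotations through $\arg z$. If $a=0$ or $P$ is positive semidefinite, then $z=1$ is optimal and $W=(aI,bI)$ attains equality. ∎

**Proof of Corollary 1.** Equal spectra give equal rates by Theorem 1. Conversely, view $R_P(0,b)$ as a function of $\log b$. For each eigenvalue $\lambda>0$, its slope jumps at $-\log\lambda$ by $w$ times the multiplicity of $\lambda$. The remaining eigenvalues are zero. The last claim follows from Kirchhoff's theorem, by which the nonzero eigenvalues have product $n\,s(G)$. ∎

**Proof of Corollary 2.** List the numbers $b|\lambda_i|$, each $w$ times, as $s_1\ge\dots\ge s_N$. Then $\sigma_i(M_t)\le s_i$. Put $\pi_k=s_1\cdots s_k$. The proof of Theorem 3 gives

$$a_k(t)\le\pi_ka_k(t-1)+\kappa\pi_{k+1}a_{k+1}(t-1).$$

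Unrolling this recursion yields

$$a_0(T)\le\sum_k(2\kappa)^k\binom Nk\sum_{T\ge t_1>\dots>t_k\ge1}\ \prod_{i\le k}s_i^{t_i}\le(1+2\kappa)^N\prod_{i=1}^N\sum_{t=0}^Ts_i^t.$$

Each of the last sums is $O(1)$, $T+1$ or $O(s_i^T)$, according to whether $s_i$ is less than, equal to or greater than 1. ∎

## D Max aggregation

For $x\in\mathbb R^n$, let $\operatorname{Max}(x)_v$ and $\operatorname{Min}(x)_v$ be the maximum and minimum of $x$ over $\mathrm{Ne}[v]$. Both maps commute with adding a constant vector.

**Lemma 3.** *Let $E$ be a $k$-dimensional affine subspace and let $\pi:\mathbb R^N\to\mathbb R^k$ be linear. If every point of a nonempty open set has at least $p$ preimages in $E\cap\Omega$ under $\pi\circ\chi$, then $\mathcal N_{\rm aff}(\chi)\ge p$.*

*Proof.* At each point of $\Omega$, the map $\chi$ agrees with one of its affine pieces $\alpha$. The pieces for which $\pi\circ\alpha$ is not bijective on $E$ reach only a null set. Every other piece supplies at most one preimage of any point. ∎

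### Proof of Theorem 4

**Upper bound.** For $x\in\mathbb R^n$ with distinct entries, let $s(v)$ be the node selected by $v$. Let $g_u$ be the number of nodes that select $u$.

The selected nodes, listed by decreasing value, form a legal sequence. So $g$ is a nonnegative integer vector with sum $n$ and at most $r$ nonzero entries. The number of such vectors is

$$\sum_{j=1}^r\binom nj\binom{n-1}{j-1}\le\Big(\sum_{j\le r}\binom nj\Big)^2\le(en/r)^{2r}.$$

The convex cone $\{y:\operatorname{Max}(y)_v=y_{s(v)}\text{ for all }v\}$ equals $\{y:\sum_v\operatorname{Max}(y)_v=\langle g,y\rangle\}$. It thus depends only on $g$.

Taking products over the $w$ channels, we cover $\mathbb R^N$ by at most $(en/r)^{2wr}$ closed polyhedral cones. On each cone, aggregation is a matrix $S$ of rank at most $wr$ whose rows are standard basis vectors. In particular $\sum_i\sigma_i(S)^2=N$.

The linear part of the layer on this cone is $M=I\otimes W_{\rm self}+(I\otimes W_{\rm neigh})S$. By Weyl's inequality, $\sigma_i(M)\le a+b\sigma_i(S)$. Using $\log^+(a+x)\le\log^+a+\log(1+x)$ and Jensen's inequality, we get

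$$\sum_i\log^+\sigma_i(M)\le N\log^+a+wr\log\big(1+b\sqrt{n/r}\big).$$

Now repeat the proof of Theorem 3, intersecting every piece with these cones before Step 1. By monotonicity, this multiplies each $a_k$ by at most $(en/r)^{2wr}$. The bound follows, since $1+b\sqrt{n/r}\le(1+b)en/r$.

**Lower bound.** Theorem 2 with $W=(aI,0)$ uses no messages and gives the rate $N\log^+a$.

Now let $b>1$, and take a legal sequence of length $r$. Its sets $D_1,\dots,D_r$ partition the nodes, since an uncovered node could be appended to the sequence.

Suppose $x$ equals $y_i$ on $D_i$, with $y_1<\dots<y_r$. Let $v\in D_i$. Every $u\in\mathrm{Ne}[v]$ has $\operatorname{Max}(x)_u\ge y_i$. Equality holds for $u=u_i$, because $\mathrm{Ne}[u_i]\subseteq D_1\cup\dots\cup D_i$. Hence $\operatorname{Min}(\operatorname{Max}(x))=x$.

Use blocks of $2K$ layers with $W=(0,-bI)$, and put $\Lambda=b^{2K}$, where $K$ is large enough that $\Lambda\ge3$. All FNNs are the identity except the last, which applies a function $\theta$ coordinate-wise. By the preceding identity, a block acts in each channel as $y_i\mapsto\theta(\Lambda y_i+\zeta)$, where $|\zeta|\le2K\Lambda\eta$.

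Put $\ell=1/(2r+2)$ and $I_i=[2i\ell,(2i+1)\ell]$. On $\Lambda I_i$, let $\theta$ zigzag with slopes $\pm1$ between the endpoints of $I_i$, starting at an endpoint. Interpolate linearly between these intervals, and make $\theta$ constant outside them. The gaps have length $\Lambda\ell\ge3\ell$, so $\theta$ is 1-Lipschitz.

Choose $\eta$ so small that $|\zeta|\le\ell$. Then $\Lambda I_i+\zeta$ contains at least $\lfloor\Lambda\rfloor-1$ full laps of the zigzag. So each interior point of $I_i$ has at least that many preimages in the interior of $I_i$.

Apply Lemma 3 to the $wr$-dimensional space of features that are constant on each $D_i$. It gives

$$\mathcal N_{\rm aff}(\chi_{2KJ})\ge(\lfloor\Lambda\rfloor-1)^{wrJ}.$$

Letting $K\to\infty$ yields the rate $wr\log b$. ∎

### Proof of Corollary 3

(i) The first limit follows from Theorem 4. For the second, let $\lambda_i$ be the eigenvalues of $I+A$. Theorem 1 and (5) place $R_{I+A}(a,b)$ between $w\sum_i\log^+(b|\lambda_i|)$ and $w\sum_i\log^+(a+b|\lambda_i|)$.

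(ii) Take a legal sequence of length $r$. Let $X=\{u_i:i\le\lfloor r/2\rfloor\}$, and let $Y$ contain one node from each $D_i$ with $i>\lfloor r/2\rfloor$. No edge joins $X$ to $Y$.

The expander mixing lemma [22] says that the number of edges between $X$ and $Y$ differs from $\Delta|X||Y|/n$ by at most $2\sqrt\Delta\sqrt{|X||Y|}$. So $\lfloor r/2\rfloor\le2n/\sqrt\Delta$, and $r/n\le5/\sqrt\Delta$. Since $x\log(e/x)$ increases on $(0,1]$, Theorem 4 gives the first estimate.

The squares of the nontrivial eigenvalues of $A$ sum to $n\Delta-\Delta^2\ge n\Delta/2$. Those of modulus below $\sqrt\Delta/2$ contribute at most $n\Delta/4$. Each of the others contributes at most $4\Delta$, so there are at least $n/16$ of them. Now apply Theorem 1 with $W=(0,I)$.

(iii) Let the path be $1,2,3$, and write $y^+=\max(y,0)$. In one channel, $\operatorname{Max}(ye_1)=y^+\mathbf 1-y^+e_3$. The same holds with the two ends exchanged.

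Use three channels, identity FNNs and $W=(0,-\varepsilon Q)$, where $\varepsilon=b/\|Q\|$ and

$$Q(y_1,y_2,y_3)=(2y_1+2y_2-y_3,\ y_3-2y_1-2y_2,\ y_3).$$

Up to a vector common to all nodes, a layer turns the value $y\in\mathbb R^3$ at one end into $\varepsilon Qy^+$ at the other end. The shared perturbation changes only the common vector.

Starting from $y=(p_0,-p_0,1)$ with $p_0\in[-1,1]$, we reach $\varepsilon^T(p_T,-p_T,1)$, where $p_{t+1}=2|p_t|-1$. Each $p_T\in(-1,1)$ has $2^T$ preimages, so Lemma 3 gives $\mathcal N_{\rm aff}(\chi_T)\ge2^T$. The claim for sum follows from (5) and $\|I+A\|\le3$. ∎

## E Decision boundary

### Proof of Theorem 5

(i) The set where no coordinate of $f$ vanishes is a union of finitely many convex sets, say $C_f$. Intersect their preimages with the $\mathcal N_c(\chi_T)$ polytopes of an optimal cover. The resulting sets are convex, and their union is the complement of the decision boundary.

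(ii) **The network.** Scale a maximizer of $H_P$ slightly down. This gives a pair $W$ with $H_P(W)\ge R_P(a,b)-\varepsilon/2$ whose matrix $M$ has no singular value equal to 1.

Use the network (1) with $\tau=1$, truncating $\psi$ far enough out that all values considered below are unaffected. Write $\mathbb R^N=E^u\oplus E^s$ for the orthogonal splitting into the eigenspaces of $M^\top M$ with eigenvalues above and below 1. Superscripts $u,s$ denote components, and $B_u,B_s$ are the restrictions of $B$.

Put $\alpha=1/(7N)$. Take $K$ so large that $\|B_u^{-1}\|\le\alpha$ and $\|B_s\|\le\alpha/\sqrt N$. Define

$$\mathcal K=\{k\in\mathbb Z^N:|B_u^{-1}(4k)^u|<\alpha,\ |(4k)^s|<\alpha\}.$$

Lemma 1 with $\zeta=0$ gives $\#\mathcal K\ge c\det B_u=c\,e^{2KH_P(W)}$, where $c>0$ does not depend on $K$. After enlarging $K$, we have $\#\mathcal K\ge e^{2K(R_P(a,b)-\varepsilon)}$. Then choose $\eta_0$ so small that $|\zeta_j|\le\alpha$ always holds.

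Let $T=2KJ$. For $\mathbf k\in\mathcal K^J$ and the trajectory $(x_j)$ of an input $x_0$, put $y_j=Bx_j+\zeta_j-4k_j$ and

$$S_{\mathbf k}=\{x_0\in\Omega:|y_j|\le1\text{ for all }j<J\}.$$

These sets are closed and pairwise disjoint, and $x_{j+1}=y_j$ on $S_{\mathbf k}$.

Let $\Omega^+$ be the set of inputs at which all scores are positive. For either choice of scores, $|x_J|\le3\alpha$ implies $x_0\in\Omega^+$, and $x_0\in\Omega^+$ implies $|x_J|<1$.

**Each $S_{\mathbf k}\cap\Omega^+$ is a union of decision regions.** On $S_{\mathbf k}$, for $j<J$, we have

$$|y_j^s|\le\|B_s\|\sqrt N+2\alpha\le3\alpha,\qquad|x_j^u|=|B_u^{-1}(y_j-\zeta_j+4k_j)^u|\le3\alpha.$$

Since $y_j=x_{j+1}$, this gives $|y_j|\le6\alpha<1$ for $j\le J-2$. On $\Omega^+$ we also have $|y_{J-1}|=|x_J|<1$. So all the inequalities defining $S_{\mathbf k}$ are strict on $S_{\mathbf k}\cap\Omega^+$. This set is therefore both open and closed in $\Omega^+$.

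**Each $S_{\mathbf k}\cap\Omega^+$ is nonempty.** Put $x_0^s=0$ and $x_J^u=0$, and solve (2) forward on $E^s$ and backward on $E^u$:

$$x_{j+1}^s=B_sx_j^s+(\zeta_j-4k_j)^s,\qquad x_j^u=B_u^{-1}(x_{j+1}-\zeta_j+4k_j)^u.$$

By induction, all these components have norm at most $3\alpha$. The solution is thus a true trajectory of (1). Its starting point lies in $S_{\mathbf k}$, and $|x_J|\le3\alpha$. Hence there are at least $(\#\mathcal K)^J$ decision regions.

Near this starting point, $\chi_T$ is affine with linear part $B^J$. The starting point is the only point of $E^u$ that this affine map sends into $E^s$. Different $\mathbf k$ have different starting points, so they give different affine maps. Thus $\mathcal N_{\rm aff}(\chi_T)\ge(\#\mathcal K)^J$ as well. ∎
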